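\documentclass[11pt,oneside]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the limit theorem for least squares estimators
of fractional stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Let $X$ solve the stochastic differential equation
\begin{equation}\label{SDE}
 X_t=X_0+\int_0^t b(X_s,\theta_0)\,ds+\sigma B_t,\qquad t\ge0 .
\end{equation}
Here $B$ is a fractional Brownian motion with Hurst index $H\in(1/2,1)$, the
constant $\sigma$ is known, and $X_0$ is a constant or has finite moments of
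all orders. The parameter $\theta_0$ lies in a bounded open convex set
$\Theta\subset\mathbb R^d$ and is to be estimated from discrete observations.

Neuenkirch and Tindel \cite{NT} introduced a least squares estimator (LSE) for
this problem and proved its strong consistency. Shimizu and Nakajima
\cite[Theorem 2.2]{SN} obtained its asymptotic distribution, which is normal
for $H\le3/4$ and of Hermite type for $H>3/4$. They expand the contrast $Q_n$
and its gradient at the random point $\theta_n$, and insert both expansions in
the equation $Q_n\nabla_\theta Q_n=0$. This requires two results from
\cite{NT}: consistency, and an ergodic theorem for weighted sums of increments
of $B$. The latter rests on Young integration and the Garsia--Rodemich--Rumsey
inequality. For particle systems, Amorino, Puel and Shevchenko \cite{APS}
likewise prove consistency first and then expand the derivative of $Q_n^2$.

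This note proves the theorem of \cite{SN} without those two results and without
stochastic integrals. There are two simplifications. First, we do not
substitute \eqref{SDE} into $\nabla_\theta Q_n$. Written in increments of $X$,
this gradient is an ergodic average plus a sum that telescopes, so weighted
increments of $B$ never appear in it. Second, we expand $Q_n$ only at the fixed
point $\theta_0$. The LSE is a zero of $Q_n$, so its error is $-Q_n(\theta_0)$
divided by the slope of a chord. This one identity gives consistency in
probability, the rate and the limit law.

The proof imports the ergodic theorem for the shift of $B$ and, when $H>3/4$,
the classical limit theorem that defines the Hermite random variable. The other
standard facts that it needs are reproved in Section \ref{sec:erg}. The use of
a primitive of the drift, and the view of the LSE as a zero of $Q_n$, come from
\cite{NT}. Locating a root by a change of sign goes back to Cram\'er; see
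\cite{JS} for the general theory.

Two details of the statement in \cite{SN} need correction: the constant in the
Hermite limit, and the choice of minimizer when there are several. Both are
explained in Section \ref{sec:main}.

\section{Main results}\label{sec:main}

The data are $X_{t_0},\dots,X_{t_n}$, where $t_k=kh_n$. With
$\Delta_kX=X_{t_k}-X_{t_{k-1}}$, the contrast and the LSE are
\[
 Q_n(\theta)=\frac1{nh_n^2}\sum_{k=1}^n
 \Big(\big(\Delta_kX-h_nb(X_{t_{k-1}},\theta)\big)^2-\sigma^2h_n^{2H}\Big),
 \qquad \theta_n=\arg\min_{\theta\in\Theta}|Q_n(\theta)| .
\]

\begin{notation}
We abbreviate $h=h_n$, $T=nh_n$ and $b_0=b(\cdot,\theta_0)$, and write
$\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The sign $\lesssim$ hides a
constant that does not depend on $n$, $\theta$, or the time and space variables.
A function $f(x,\theta)$ has \emph{polynomial growth} if
$|f(x,\theta)|\lesssim1+|x|^N$ for some $N$.
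\end{notation}

Each of the four assumptions below is among the hypotheses of
\cite[Theorem 2.2]{SN} or follows from them.

\begin{assumption}\label{A1}
The drift is of class $C^{1,2}(\mathbb R\times\Theta)$, and for some $c>0$,
\[
 (b(x,\theta)-b(y,\theta))(x-y)\le-c|x-y|^2,\qquad x,y\in\mathbb R,\ \theta\in\Theta .
\]
The functions $b$, $\partial_xb$, $\nabla_\theta b$,
$\nabla_\theta\partial_xb$ and $\nabla_\theta^2b$ have polynomial growth.
\end{assumption}

\begin{assumption}\label{A2}
$h_n=\kappa n^{-\alpha}$, where $\kappa>0$ and
$\frac12<\alpha<\min\{\frac1{4(1-H)},1\}$.
\end{assumption}

Let $\bar X$ be the ergodic limit of $X$ (Proposition \ref{stat}), and put
\[
 L(\theta)=E\,b(\bar X,\theta)^2,\qquad
 m=E\big[b(\bar X,\theta_0)\nabla_\theta b(\bar X,\theta_0)\big]
  =\tfrac12\nabla L(\theta_0).
\]
By Assumption \ref{A1}, $L$ and $\nabla L$ are Lipschitz, so they extend
continuously to the closure of $\Theta$.

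\begin{assumption}\label{A3}
$L(\theta)\ne L(\theta_0)$ for all $\theta\in\Theta\setminus\{\theta_0\}$.
\end{assumption}

\begin{assumption}\label{A4}
The matrix $I(\theta_0)=m^{\otimes2}$ is positive definite.
\end{assumption}

Since $m^{\otimes2}$ has rank at most one, Assumption \ref{A4} says exactly
that $d=1$ and $m\ne0$. In particular $\Theta$ is an interval. It also forces
$\sigma\ne0$, because $b_0(\bar X)=0$ when $\sigma=0$. Remark \ref{dim} shows
that moving the tensor square inside the expectation would not extend the
theorem to $d\ge2$.

The rate of convergence is
\[
 \tau_n^H=\frac{nh^{2-2H}}{a_n},\qquad\text{where}\qquad
 a_n=\begin{cases}\sqrt n,&H<3/4,\\ \sqrt{n\log n},&H=3/4,\\ n^{2H-1},&H>3/4.\end{cases}
\]
Assumption \ref{A2} is used only through the following consequences:
\begin{equation}\label{rates}
 h\to0,\qquad T\to\infty,\qquad \tau_n^H\to\infty,\qquad
 \tau_n^Hh^{2H-1}\lesssim\sqrt n\,h\to0 .
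\end{equation}
Let $Z_H$ be the limit in Proposition \ref{QV}. It has law $N(0,v_H)$ for
$H\le3/4$, and it is the Hermite random variable $Z$ of \cite{SN} for $H>3/4$.

\begin{theo}\label{main}
Under Assumptions \ref{A1}--\ref{A4}, the minimum of $|Q_n|$ is attained and
equals zero with probability tending to one, and
\begin{equation}\label{limit}
 \tau_n^H(\theta_n-\theta_0)\xrightarrow{d}-\frac{\sigma^2}{2m}\,Z_H,
 \qquad n\to\infty .
\end{equation}
If the minimizer is not unique, then \eqref{limit} holds for
\begin{enumerate}
\item[(a)] the minimizer nearest to $\theta_0$;
\item[(b)] every consistent choice of minimizers;
\item[(c)] every measurable choice of minimizers, provided that
$L\ne L(\theta_0)$ at the two endpoints of $\Theta$.
\end{enumerate}
\end{theo}

For $H\le3/4$ the limit is $N\big(0,\frac{\sigma^2c_H^2}{4}I(\theta_0)^{-1}\big)$
with $c_H=|\sigma|\sqrt{v_H}$, which is the form given in \cite{SN}. For $H>3/4$
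it is $-\frac{\sigma^2}{2}I(\theta_0)^{-1}mZ$, whereas \cite{SN} prints
$\sigma$ in place of $-\sigma^2$. The printed factor is a slip: Lemmas 3.1 and
4.1 of that paper also lead to $-\sigma^2$.

The definition of $\theta_n$ in \cite{SN} leaves ties unresolved, and the proof
there uses consistency, so it falls under (b). Case (c) is the situation of a
compact parameter set on which $\theta_0$ is identifiable. On an open set some
rule for ties is necessary; see Remark \ref{ties}.

\section{Ergodic theorem}\label{sec:erg}

Realize $B$ as the coordinate process on two-sided path space, with shifts
$S_t\omega=\omega(t+\cdot)-\omega(t)$. These form an ergodic measure-preserving
flow (see \cite{GS} and \cite[Section 2.1]{NT}). Hence, for every integrable $G$,
\begin{equation}\label{mean}
 \frac1T\int_0^TG\circ S_t\,dt\to EG\quad\text{in }L^1,\qquad T\to\infty .
\end{equation}

The next proposition, and the idea of starting the equation in the remote past,
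are known from \cite{GKN,NT}.

\begin{prop}\label{stat}
Under Assumption \ref{A1}, equation \eqref{SDE} has a unique solution. There is
a random variable $\bar X$ such that, with $\bar X_t=\bar X\circ S_t$, for every
$p\ge1$ and all $s,t\ge0$ with $|t-s|\le1$,
\[
 \|X_t\|_p\lesssim1,\qquad \|X_t-X_s\|_p\lesssim|t-s|^H,\qquad
 \|X_t-\bar X_t\|_p\lesssim e^{-ct}.
\]
\end{prop}

\begin{proof}
The processes $Y_t=\sigma\big(B_t-\int_{t-1}^tB_u\,du\big)$ and
$R_t=b_0(Y_t)+\sigma(B_t-B_{t-1})$ are stationary and have all moments. Let $x$
solve $dx=b_0(x)\,dt+\sigma\,dB$ from time $s$ on. Local solutions exist and are
unique because $b_0\in C^1$. Since $b_0'\le-c$, the difference $w=x-Y$ satisfies
$w'=-\beta_tw+R_t$ with a continuous coefficient $\beta_t\ge c$. Therefore
\[
 |w_t|\le|w_s|+\int_s^te^{-c(t-u)}|R_u|\,du .
\]
This excludes explosion and gives $\|x_t\|_p\lesssim1+\|x_s\|_p$. The first
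bound follows, and \eqref{SDE} then gives the second.

The difference of two solutions satisfies an equation of the same form with
$R=0$, so it contracts by the factor $e^{-c(t-s)}$ between times $s$ and $t$.
Let $x^r$ be the solution that starts from $0$ at time $r$. Then
$\|x^r_0-x^s_0\|_p\lesssim e^{cs}$ for $r\le s\le0$, so $x^r_0$ converges in
every $L^p$ to some $\bar X$ as $r\to-\infty$. Moreover
$x^r_0\circ S_t=x^{r+t}_t$, and $\|X_t-x^{r+t}_t\|_p\lesssim e^{-ct}$ for
$r\le-t$. Letting $r\to-\infty$ gives the third bound.
\end{proof}

If $\partial_xf$ has polynomial growth and $\xi,\eta$ are any of the variables
$X_t,\bar X_t$, then the mean value theorem and H\"older's inequality give
\begin{equation}\label{lip}
 \|f(\xi,\theta)-f(\eta,\theta)\|_2\lesssim\|\xi-\eta\|_4 .
\end{equation}

\begin{lemm}\label{LLN}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $f$, $\partial_xf$ and
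$\nabla_\theta f$ have polynomial growth. Then
\[
 g_n(\theta):=\frac1n\sum_{k=1}^nf(X_{t_{k-1}},\theta)-Ef(\bar X,\theta)
 \qquad\text{satisfies}\qquad E\sup_{\theta\in\Theta}|g_n(\theta)|\to0 .
\]
\end{lemm}

\begin{proof}
For $s\in[t_{k-1},t_k]$ we have
$\|X_{t_{k-1}}-\bar X_s\|_4\lesssim h^H+e^{-cs}$. Thus, by \eqref{lip},
\begin{equation}\label{riemann}
 \Big\|\frac1n\sum_{k=1}^nf(X_{t_{k-1}},\theta)
 -\frac1T\int_0^Tf(\bar X_s,\theta)\,ds\Big\|_1\lesssim h^H+\frac1T ,
\end{equation}
and \eqref{mean} gives $E|g_n(\theta)|\to0$ for each $\theta$. The Lipschitz
constant of $g_n$ is bounded in $L^1$. Comparing with a finite $\delta$-net of
$\Theta$, we get $\limsup_nE\sup_\theta|g_n|\lesssim\delta$ for every $\delta>0$.
\end{proof}

We also need the limit law of the quadratic variation of $B$
\cite{BM,DM,Taqqu}; the three cases are collected in \cite[Section 1]{BN}. Let
$\rho(j)=\frac12(|j+1|^{2H}+|j-1|^{2H}-2|j|^{2H})$ be the covariance function of
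the unit increments of $B$.

\begin{prop}\label{QV}
Let $V_n=\sum_{k=1}^n\big((B_k-B_{k-1})^2-1\big)$. Then
$V_n/a_n\xrightarrow{d}Z_H$. For $H\le3/4$ the limit has law $N(0,v_H)$, where
$v_H=2\sum_{j\in\mathbb Z}\rho(j)^2$ if $H<3/4$, and $v_{3/4}=9/16$. For $H>3/4$
it is a centered nondegenerate variable of the second Wiener chaos, called the
Hermite (or Rosenblatt) random variable.
\end{prop}

The normal cases have a well-known elementary proof. In law,
$V_n=\sum_j\lambda_j(\xi_j^2-1)$, where the $\xi_j$ are independent $N(0,1)$
variables and the $\lambda_j\ge0$ are the eigenvalues of $(\rho(k-l))_{k,l\le n}$.
Since $\rho(j)\sim H(2H-1)|j|^{2H-2}$, for $H\le3/4$ we have
\[
 2\sum_j\lambda_j^2=2\sum_{|j|<n}(n-|j|)\rho(j)^2\sim v_Ha_n^2,\qquad
 \max_j\lambda_j\le\sum_{|j|<n}|\rho(j)|\lesssim n^{2H-1}=o(a_n),
\]
so Lyapunov's central limit theorem applies.

\section{Proofs}

The following lemma gives the value of the contrast at $\theta_0$ and its slope
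everywhere.

\begin{lemm}\label{key}
Under Assumptions \ref{A1} and \ref{A2}, for any $d$,
\[
 \text{\rm(i)}\quad\tau_n^HQ_n(\theta_0)\xrightarrow{d}\sigma^2Z_H,\qquad\qquad
 \text{\rm(ii)}\quad E\sup_{\theta\in\Theta}|\nabla Q_n(\theta)-\nabla L(\theta)|\to0 .
\]
\end{lemm}

\begin{proof}
(i) Let $r_k=\int_{t_{k-1}}^{t_k}\big(b_0(X_s)-b_0(X_{t_{k-1}})\big)\,ds$, so that
$\|r_k\|_2\lesssim h^{1+H}$ by \eqref{lip}. By \eqref{SDE},
\[
 \tau_n^HQ_n(\theta_0)=\frac{\sigma^2}{a_n}\sum_{k=1}^n
 \Big(\frac{(\Delta_kB)^2}{h^{2H}}-1\Big)
 +\frac{\tau_n^H}{nh^2}\sum_{k=1}^nr_k(2\sigma\Delta_kB+r_k).
\]
By self-similarity the first term has the law of $\sigma^2V_n/a_n$. By the
Cauchy--Schwarz inequality the second has $L^1$ norm
$\lesssim\tau_n^Hh^{2H-1}\to0$. Now apply Proposition \ref{QV}.

(ii) Differentiating the definition of $Q_n$ gives
\begin{equation}\label{grad}
 \nabla Q_n(\theta)=\frac2n\sum_{k=1}^n(b\,\nabla_\theta b)(X_{t_{k-1}},\theta)
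 -\frac2T\sum_{k=1}^n\nabla_\theta b(X_{t_{k-1}},\theta)\,\Delta_kX .
\end{equation}
By Lemma \ref{LLN}, the first term converges uniformly to $\nabla L$. For the
second, let $F(x,\theta)=\int_0^x\nabla_\theta b(y,\theta)\,dy$, which has
polynomial growth. By Taylor's formula,
\[
 \big|F(y,\theta)-F(x,\theta)-\nabla_\theta b(x,\theta)(y-x)\big|
 \lesssim(1+|x|^N+|y|^N)(y-x)^2 .
\]
Take $x=X_{t_{k-1}}$ and $y=X_{t_k}$, and sum over $k$. The values of $F$
telescope to $F(X_T,\theta)-F(X_0,\theta)$, so Proposition \ref{stat} gives
\begin{equation}\label{tele}
 E\sup_{\theta\in\Theta}\Big|\frac1T\sum_{k=1}^n
 \nabla_\theta b(X_{t_{k-1}},\theta)\,\Delta_kX\Big|
 \lesssim\frac{1+nh^{2H}}{T}=\frac1T+h^{2H-1}\to0 .
\end{equation}
This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Recall that $d=1$. Define the slope
$D_n(\theta)=\int_0^1Q_n'(\theta_0+u(\theta-\theta_0))\,du$, and define $D$ in
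the same way from $L'$. Then
\begin{equation}\label{chord}
 Q_n(\theta)=Q_n(\theta_0)+(\theta-\theta_0)D_n(\theta).
\end{equation}
By Lemma \ref{key} and \eqref{rates}, both $Q_n(\theta_0)$ and
$\sup_\Theta|D_n-D|$ tend to zero in probability. The function $D$ is continuous
on the closure of $\Theta$. It has no zero in $\Theta$, because
$D(\theta_0)=2m$ and $D(\theta)=(L(\theta)-L(\theta_0))/(\theta-\theta_0)$ for
$\theta\ne\theta_0$. Hence it has constant sign on $\Theta$.

Fix $J=[\theta_0-\varepsilon,\theta_0+\varepsilon]\subset\Theta$ with
$\varepsilon>0$. By \eqref{chord}, the values $Q_n(\theta_0\pm\varepsilon)$
converge in probability to $\pm\varepsilon D(\theta_0\pm\varepsilon)$, which
have opposite signs. So, with probability tending to one, $Q_n$ has a zero in
$J$, and the minimizers of $|Q_n|$ are exactly the zeros of $Q_n$.

If the minimizer is unique, or in cases (a) and (b), it follows that
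$P(\theta_n\in J)\to1$, and $\inf_J|D|>0$. In case (c) we have
$\inf_\Theta|D|>0$. In every case $|D_n(\theta_n)|$ exceeds a fixed positive
constant with probability tending to one. Putting $\theta=\theta_n$ in
\eqref{chord}, we obtain, again with probability tending to one,
\[
 \tau_n^H(\theta_n-\theta_0)=-\frac{\tau_n^HQ_n(\theta_0)}{D_n(\theta_n)} .
\]
The right-hand side is tight by Lemma \ref{key}(i). Hence $\theta_n\to\theta_0$
in probability, and so $D_n(\theta_n)\to2m$ in probability. Slutsky's lemma
gives \eqref{limit}.
\end{proof}

The two remarks below play no part in the proof. They show that nothing was lost
in the formulation of Theorem \ref{main}.

\begin{remark}\label{dim}
Suppose that $d\ge2$, $\sigma\neq0$, and Assumptions \ref{A1}--\ref{A3} hold.
Then $\tau_n^H(\theta_n-\theta_0)$ is not tight for any choice of minimizers.

Indeed, $\Theta\setminus\{\theta_0\}$ is connected, so $L-L(\theta_0)$ has
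constant sign on it, say positive. Thus $\nabla L(\theta_0)=0$. Fix
$\theta_1\ne\theta_0$. By Lemma \ref{key}, for small $\varepsilon>0$ the event
$\{\tau_n^HQ_n(\theta_0)<-\varepsilon,\ Q_n(\theta_1)>0\}$ has probability
bounded away from zero for large $n$. On this event $Q_n$ has a zero, so
$Q_n(\theta_n)=0$ and
\[
 \varepsilon<\tau_n^H|\theta_n-\theta_0|\sup_{[\theta_0,\theta_n]}|\nabla Q_n| .
\]
Under tightness the right-hand side would tend to zero in probability, by Lemma
\ref{key}(ii). This is a contradiction.
\end{remark}

\begin{remark}\label{ties}
An arbitrary choice of minimizer can be inconsistent, even when the assumptions
hold for every true value in $\Theta$. Take $H=2/3$, $\Theta=(1/2,4)$ and
$b(x,\theta)=-\theta^{-1/2}(x-\theta)$. Then $\bar X_t$ is a stationary
fractional Ornstein--Uhlenbeck process with mean $\theta_0$. By self-similarity
its variance is proportional to $\theta_0^{2/3}$, and we choose $\sigma$ so that
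it equals $3\theta_0^{2/3}$. This gives
\[
 L(\theta)-L(\theta_0)
 =\theta^{-1}(\theta-\theta_0)\big(\theta-\theta_0-3\theta_0^{-1/3}\big).
\]
Since $\theta_0+3\theta_0^{-1/3}\ge4$, Assumptions \ref{A3} and \ref{A4} hold for
every $\theta_0\in\Theta$.

Now let $\theta_0=1$, so that $L(4)=L(1)$, and put
$g=b(\cdot,4)^2-b(\cdot,1)^2$. Integrating \eqref{grad} over $(1,4)$ and using
\eqref{riemann} and \eqref{tele}, we get
\[
 Q_n(4)-Q_n(1)=\frac1T\int_0^Tg(\bar X_s)\,ds+O_P(T^{-1}+h^{1/3}).
\]
The covariance of $\bar X_t$ at lag $s$ is $O(s^{-2/3})$ \cite{CKM}. The same
then holds for the centered quadratic $g(\bar X_t)$, so the time average is
$O_P(T^{-1/3})$. As $\tau_n^HT^{-1/3}=(nh^2)^{1/6}\to0$, the variable
$\tau_n^HQ_n(4)$ has the same centered normal limit as $\tau_n^HQ_n(1)$. Hence
$P(Q_n(4)>0)\to1/2$, while $Q_n(2)\to L(2)-L(1)=-1$ in probability. So $|Q_n|$
has a minimizer in $(2,4)$ with probability at least $1/2-o(1)$.
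\end{remark}

\end{document}
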